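# MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS ON MOVING AVERAGES: THE PRICE OF LOGARITHMIC WINDOWS

Claude

*Autonomous unpublished manuscript*

Ross and Varadarajan showed that in a finite communicating Markov Decision Process (MDP) with one almost-sure constraint on the time-average cost, stationary policies come arbitrarily close to the value of a linear program. We ask how far their constraint can be strengthened by averaging over only the last $w_n$ of the first $n$ epochs, where $w_n/\log n\to\kappa\in[0,\infty]$. Their theorem survives for all such MDPs exactly when $\kappa=\infty$. For $0<\kappa<\infty$ we characterize feasibility, and we prove that no feasible policy, however it uses the past, earns more than the value of the same linear program with an explicitly reduced budget. This bound is attained if every pure policy is irreducible, if deterministic transitions connect all states, or if the budget lies below an explicit threshold. An example shows that it is not always attained. When the original constraint is strictly feasible, the optimal loss is $O(1/\kappa)$ as $\kappa\to\infty$. If in addition the original problem has no optimal stationary policy, the least loss of a stationary policy has exact order $\kappa^{-1/3}$.

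---

Let $\{X_m\}$ and $\{A_m\}$ be the states and actions of a finite MDP with rewards $r$ and costs $c$, and put

$$R:=\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m),\qquad C:=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c(X_m,A_m).$$

Ross and Varadarajan (1989) maximize $R$ subject to the sample-path constraint

$$P_{\mathbf u}(C\le\alpha)=1. \tag{1}$$

For communicating MDPs they identify the optimal reward with the value $t(\alpha)$ of a Linear Program (LP), and they construct $\epsilon$-optimal stationary policies.

Constraint (1) prevents overspending on one sample path from being offset by savings on another. It still lets overspending in one long period be offset by savings in the remote past. To limit this as well, we impose the *window constraint*

$$P_{\mathbf u}(C^w\le\alpha)=1,\qquad C^w:=\limsup_{n\to\infty}\frac1{w_n}\sum_{m=n-w_n+1}^{n}c(X_m,A_m). \tag{2}$$

The critical windows are $w_n\sim\kappa\log n$. Let $\rho(\sigma)$ be the least risk-sensitive average cost, at risk tolerance $\sigma$, of a recurrent class of a pure policy. We show that (2) can be met if and only if $\rho(\sigma)+\sigma/\kappa\le\alpha$ for some $\sigma\ge0$. If $\sigma^*$ is the smallest such $\sigma$, then every policy that meets (2) satisfies

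$$C\le\alpha-\sigma^*/\kappa\quad\text{and}\quad R\le t(\alpha-\sigma^*/\kappa)\qquad\text{almost surely.} \tag{3}$$

Thus an amount $\sigma^*/\kappa$ of the budget must be left unspent. Under any of the three conditions in the abstract, some policy attains the reward in (3).

Stationary policies can do much worse. Suppose that (1) is strictly feasible and that the $\epsilon$ in the theorem of Ross and Varadarajan cannot be removed. Then the least loss of a stationary policy has order $\kappa^{-1/3}$, whereas general policies lose $O(1/\kappa)$.

Logarithmic windows first appeared in the law of Erdős and Rényi (1970) for independent variables, which has been extended to many uncontrolled processes (e.g., Denker and Kabluchko 2007). For controlled chains, Altman and Zeitouni (1994) and Mannor and Tsitsiklis (2005) bound the deviations of state-action frequencies. Shimkin (1993) gives large deviation bounds that hold uniformly over the policies of a controlled i.i.d. process. His work is the closest precedent that we know for Proposition 2.

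Window objectives were introduced for games by Chatterjee et al. (2015) and for MDPs by Brihaye et al. (2020). Gaba and Guha (2025, 2026) combine them with sure and almost-sure guarantees. In that literature the windows are bounded along each path, and almost-sure satisfaction is decided through games in which chance acts as an adversary. Here that regime corresponds to $\sigma=0$, and ordinary averaging corresponds to $\sigma=\infty$. We know of no earlier determination of the optimal reward between the two.

Section 1 fixes the notation, and Section 2 compares (1) with (2). The bound (3) is proved in Section 3, and its attainment is the subject of Section 4. Section 5 treats stationary policies. Section 6 records what remains open.

## 1. THE WINDOW PROBLEM

### 1.1. The Model

The state space $S$ and the action space $B$ are finite. The law of motion is $P_{xay}$, and $p$ is its smallest positive entry. The initial distribution is fixed but arbitrary. After affine changes of scale, $r$ and $c$ take values in $[0,1]$. Logarithms are natural. We write

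$$Y_n:=\sum_{m=1}^n c(X_m,A_m),$$

and $\mathcal F_n$ for the $\sigma$-algebra generated by $X_1,A_1,\dots,X_n,A_n,X_{n+1}$.

A policy $\mathbf u$ may randomize and may depend on the whole history. A *stationary* policy $\mathbf f$ chooses $a$ in $x$ with probability $f_{xa}$ and has transition matrix $P(\mathbf f)$. It is *pure* if it does not randomize, and *unichain* if $P(\mathbf f)$ has one recurrent class.

Throughout, the MDP is *communicating*: each state can be reached from each other state under some policy. Its *diameter* $D$ is the least number, at least 1, such that this can always be done in expected time at most $D$.

The window lengths are integers with $1\le w_n\le n$, $w_n\to\infty$ and $w_n/\log n\to\kappa$. Unless stated otherwise, $0<\kappa<\infty$. Because costs are bounded, $C^w$ then depends on the windows only through $\kappa$, and it is unchanged if finitely many initial epochs are deleted.

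A policy that satisfies (2) is *window feasible*. Let $\phi(\kappa)$ be the supremum of $E_{\mathbf u}[R]$ over these policies, and let $\phi^{\rm st}(\kappa)$ be the supremum over the stationary ones.

### 1.2. The Linear Program

Let $\mathcal Z$ be the polytope of probability vectors $z=\{z(x,a)\}$ that satisfy

$$\sum_{x,a}P_{xay}z(x,a)=z(y)\quad\text{for all }y\in S,\qquad\text{where } z(y):=\sum_a z(y,a).$$

Put $\alpha_0:=\min_{z\in\mathcal Z}c\cdot z$. For $\beta\ge\alpha_0$, let

$$t(\beta):=\max\{r\cdot z:\ z\in\mathcal Z,\ c\cdot z\le\beta\}.$$

The function $t$ is nondecreasing, concave and piecewise linear.

A recurrent class of $P(\mathbf f)$ with equilibrium vector $\pi$ has the *frequency vector* $z(x,a)=\pi_xf_{xa}$, which lies in $\mathcal Z$. The first fact below is standard (e.g., Kallenberg 1983). The second is contained in Propositions 2, 4 and 6 of Ross and Varadarajan (1989) and their proofs.

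**Fact 1.** Under a stationary policy, the state-action frequencies converge almost surely to the frequency vector of the recurrent class that is entered. Any recurrent class can be made the only one by a pure choice of actions outside it. Every vertex of $\mathcal Z$ is the frequency vector of a recurrent class of a pure policy.

**Fact 2.** If $P_{\mathbf u}(C\le\beta)=1$, then $\beta\ge\alpha_0$ and $P_{\mathbf u}(R\le t(\beta))=1$. For every $\beta\ge\alpha_0$ and $\epsilon>0$, some unichain stationary policy has a frequency vector with $c\cdot z\le\beta$ and $r\cdot z\ge t(\beta)-\epsilon$.

### 1.3. Risk-Sensitive Costs

For a stationary policy $\mathbf f$ and $\theta\ge0$, define the matrix

$$M_\theta(\mathbf f)_{xy}:=\sum_a f_{xa}e^{\theta c(x,a)}P_{xay}.$$

If $\Gamma$ is a recurrent class of $P(\mathbf f)$, let $\Lambda_{\mathbf f,\Gamma}(\theta)$ be the logarithm of the Perron root of the $\Gamma\times\Gamma$ block. For $\sigma>0$ put

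$$\rho_{\mathbf f,\Gamma}(\sigma):=\sigma\Lambda_{\mathbf f,\Gamma}(1/\sigma)=\lim_{n\to\infty}\frac\sigma n\log\max_{x\in\Gamma}E_{\mathbf f}[e^{Y_n/\sigma}\mid X_1=x]. \tag{4}$$

This is the risk-sensitive average cost of Howard and Matheson (1972), known in queueing theory as an effective bandwidth (Kelly 1996). With $\mathbf g$ ranging over the pure policies and spr denoting the spectral radius, define

$$\rho(\sigma):=\min_{\mathbf g,\Gamma}\rho_{\mathbf g,\Gamma}(\sigma),\qquad \rho^+(\sigma):=\min_{\mathbf g}\ \sigma\log\operatorname{spr}M_{1/\sigma}(\mathbf g).$$

Each term in the second minimum equals the limit in (4) with $S$ in place of $\Gamma$. Thus $\rho$ refers to the best initial state, $\rho^+$ refers to the worst, and $\rho\le\rho^+$.

All these functions are continuous with values in $[0,1]$, and by Jensen's inequality they are nonincreasing in $\sigma$. We extend them to $\sigma=0$ by continuity. If $z$ is the frequency vector of $\Gamma$, then $\Lambda'_{\mathbf f,\Gamma}(0)=c\cdot z$. Hence $\rho_{\mathbf f,\Gamma}(\sigma)\downarrow c\cdot z$ and $\rho(\sigma)\downarrow\alpha_0$ as $\sigma\to\infty$. We also write

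$$\Lambda(\theta):=\min_{\mathbf g,\Gamma}\Lambda_{\mathbf g,\Gamma}(\theta),\qquad \Sigma:=\{\sigma\ge0:\ \rho(\sigma)+\sigma/\kappa\le\alpha\},$$

and $\sigma^*:=\min\Sigma$ when $\Sigma$ is nonempty.

**Lemma 1.** *We have $\rho^+(\sigma)=\rho(\sigma)$ in each of the following cases:*

(i) *$P(\mathbf g)$ is irreducible for every pure policy $\mathbf g$;*

(ii) *the graph with an arc from $x$ to $y$ whenever $P_{xay}=1$ for some $a$ is strongly connected;*

(iii) *$\sigma\ge D$.*

**Proof.** By continuity we may take $\sigma>0$. Case (i) is immediate. Otherwise let $(\mathbf g,\Gamma)$ attain $\rho(\sigma)$. The $\Gamma$ block of $M_{1/\sigma}(\mathbf g)$ has spectral radius at least 1. So it suffices to redefine $\mathbf g$ outside $\Gamma$ in such a way that the complementary block has spectral radius at most 1.

In case (ii), follow shortest deterministic routes to $\Gamma$. The complementary block is then nilpotent.

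In case (iii), minimize the expected time $h(x)\le D$ to reach $\Gamma$. Outside $\Gamma$ we have $P(\mathbf g)h=h-1\le(1-1/D)h$. The complementary block therefore has spectral radius at most $e^{1/\sigma}(1-1/D)\le1$. ∎

## 2. THE TWO CONSTRAINTS COMPARED

The window constraint implies the sample-path constraint. For unichain stationary policies there is also a bound in the other direction, which is the easy half of the Erdős–Rényi law.

**Proposition 1.** *Let $0<\kappa\le\infty$, with $1/\infty=0$.*

(i) *On every sample path, $C\le C^w$.*

(ii) *Let $\mathbf f$ be a unichain stationary policy with recurrent class $\Gamma$ and frequency vector $z$. For every $\sigma\ge0$, almost surely,*

$$C^w\le\rho_{\mathbf f,\Gamma}(\sigma)+\sigma/\kappa.$$

*In particular, $C^w=c\cdot z$ almost surely if $\kappa=\infty$.*

**Proof.** Fix $\xi>C^w$. Every window that ends after some epoch $n_0$ has average cost at most $\xi$. Starting at $n$, remove consecutive windows backward until an epoch at most $n_0$ is reached. This gives $Y_n\le\xi n+n_0$, and (i) follows.

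For (ii), take $\sigma,\delta>0$ and $\beta>\rho_{\mathbf f,\Gamma}(\sigma)$. The Perron vector of the $\Gamma$ block is positive, so on $\{X_{m+1}\in\Gamma\}$ we have

$$E_{\mathbf f}[e^{(Y_n-Y_m)/\sigma}\mid\mathcal F_m]\le\text{const}\cdot e^{(n-m)\rho_{\mathbf f,\Gamma}(\sigma)/\sigma}.$$

Apply Markov's inequality and sum over $m$. With probability $1-O(n^{-1-\delta})$,

$$Y_n-Y_m\le\beta(n-m)+(1+\delta)\sigma\log n$$

for all $m\le n$ with $X_{m+1}\in\Gamma$. By the Borel–Cantelli lemma this holds for all large $n$. Since $\Gamma$ is entered in finite time, $C^w\le\beta+(1+\delta)\sigma/\kappa$. Now let $\delta\downarrow0$ and $\beta\downarrow\rho_{\mathbf f,\Gamma}(\sigma)$. The case $\sigma=0$ follows by continuity, and the last statement follows from (i) on letting $\sigma\to\infty$. ∎

Together with Fact 2, this shows that the theorem of Ross and Varadarajan holds under (2) when $\kappa=\infty$. The following example, whose conclusions rest on Sections 3–5, shows what changes for finite $\kappa$.

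**Example 1.** Let $S=B=\{0,1\}$, $P_{xay}=1/2$, $r(x,a)=a$, $c(x,a)=(x+a)/2$ and $\alpha=3/8$. The state is an unavoidable load, and the action admits optional work. For $1/4\le\beta\le3/4$ we have $t(\beta)=2\beta-1/2$, so the value under (1) is $1/4$. Also

$$\Lambda(\theta)=\log\frac{1+e^{\theta/2}}2,\qquad\rho(0)=\frac12.$$

The function $\alpha\theta-\Lambda(\theta)$ has its unique maximum at $\theta=2\log3$, where it equals

$$1/\kappa_0:=\tfrac34\log3-\log2.$$

For $\kappa<\kappa_0\approx7.64$, the set $\Sigma$ is empty and no policy is window feasible (Theorem 1). For $\kappa=\kappa_0$ we have $\Sigma=\{1/(2\log3)\}$, and Theorem 2 gives

$$\phi(\kappa_0)=\frac{\log2}{\log3}-\frac12\approx0.131.$$

A stationary policy that uses action 1 has $\rho_{\mathbf f,S}(\sigma)>\rho(\sigma)$ for all $\sigma>0$, and $\rho_{\mathbf f,S}(0)>\alpha$. It is therefore not window feasible at $\kappa_0$ (Lemma 3). Hence $\phi^{\rm st}(\kappa_0)=0$.

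## 3. A BOUND FOR ALL POLICIES

We begin with a lower bound on exponential moments. Bounds of this type belong to the theory of multiplicative decision chains (Rothblum 1984). We include a proof because we need uniformity in $\theta$.

**Lemma 2.** *For each $\Theta>0$ there is a constant $K$ such that, for all $\theta\in[0,\Theta]$, all policies $\mathbf u$ and all $n,L\ge0$,*

$$E_{\mathbf u}[e^{\theta(Y_{n+L}-Y_n)}\mid\mathcal F_n]\ge e^{L\Lambda(\theta)-K}.$$

**Proof.** Define

$$(TV)(x):=\min_a e^{\theta c(x,a)-\Lambda(\theta)}\sum_yP_{xay}V(y).$$

For $\epsilon>0$, the continuous map $V\mapsto\min(1,\epsilon+TV)$ has a fixed point $V_\epsilon$ in $[0,1]^S$, and $V_\epsilon>0$. Let the pure policy $\mathbf g$ attain the minima in $TV_\epsilon$.

Suppose that $V_\epsilon<1$ throughout a recurrent class $\Gamma$ of $P(\mathbf g)$. Then $M_\theta(\mathbf g)V_\epsilon<e^{\Lambda(\theta)}V_\epsilon$ on $\Gamma$. This gives $\Lambda_{\mathbf g,\Gamma}(\theta)<\Lambda(\theta)$, which is impossible.

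So from every state there is a path of $P(\mathbf g)$, with fewer than $|S|$ steps, to a state where $V_\epsilon=1$. Since $\Lambda(\theta)\le\Theta$, each step from $x$ to $y$ satisfies $V_\epsilon(x)\ge pe^{-\Theta}V_\epsilon(y)$. Therefore

$$V_\epsilon\ge(pe^{-\Theta})^{|S|}=:e^{-K}.$$

A limit point $V$ as $\epsilon\downarrow0$ satisfies $e^{-K}\le V\le1$ and $V\le TV$. Hence $e^{\theta Y_m-m\Lambda(\theta)}V(X_{m+1})$ is a submartingale under every policy, and the lemma follows. ∎

We next convert Lemma 2 into a lower bound on a probability. The usual change of measure with one fixed $\theta$ is not available, because the controller can react to a developing burst of cost and $\Lambda$ need not be convex. We therefore let both $\theta$ and the duration of the burst react to the controller. The adjustment of $\theta$ is the gradient rule of Zinkevich (2003), used in the spirit of the approachability theorem of Blackwell (1956).

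**Proposition 2.** *Let $\sigma_1,b,\delta>0$ and $\xi\in\mathbb R$, and suppose that*

$$\rho(\sigma)+b\sigma\ge\xi\qquad\text{for }0<\sigma\le\sigma_1. \tag{5}$$

*Let $\mathcal A(n,N)$ be the event that, for some $k\in\{0,\dots,N\}$,*

$$(\xi-b\sigma_1)(N-k)+Y_{n+k}-Y_n\ge(\xi-\delta)N. \tag{6}$$

*There is an $N_0$ such that, for all $N\ge N_0$, all $n$ and all policies $\mathbf u$,*

$$P_{\mathbf u}(\mathcal A(n,N)\mid\mathcal F_n)\ge e^{-(b+\delta)N}.$$

**Proof.** Put $\theta_1:=1/\sigma_1$ and $\Theta:=\theta_1+(b+1)/\delta$, and take $K$ from Lemma 2. Condition (5) says that

$$\Lambda(\theta)\ge\xi\theta-b\qquad\text{for }\theta\ge\theta_1. \tag{7}$$

Let $L:=\lfloor\sqrt N\rfloor$ and $J:=\lfloor N/L\rfloor$. Define

$$U_j:=Y_{n+jL}-Y_{n+(j-1)L}-\xi L,\qquad H_i:=U_1+\dots+U_i,$$

so that $|U_j|\le(1+|\xi|)L$. All $o(N)$ terms below are deterministic and do not depend on $n$ or $\mathbf u$.

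With $\zeta:=1/(L\sqrt J)$, let $\theta_{j+1}$ be the point of $[\theta_1,\Theta]$ nearest to $\theta_j-\zeta U_j$. For every $\theta\in[\theta_1,\Theta]$,

$$(\theta_{j+1}-\theta)^2\le(\theta_j-\theta)^2-2\zeta(\theta_j-\theta)U_j+\zeta^2U_j^2.$$

Summing over $j\le i$, where $i\le J$, gives

$$\sum_{j\le i}\theta_jU_j\le\theta H_i+\tfrac12\big(\Theta^2+(1+|\xi|)^2\big)L\sqrt J. \tag{8}$$

Now set

$$G_i:=\exp\sum_{j\le i}(\theta_jU_j+bL+K),\qquad G_0=1.$$

The variable $\theta_j$ is $\mathcal F_{n+(j-1)L}$-measurable. By Lemma 2 and (7), $\{G_i\}$ is a submartingale with respect to $\{\mathcal F_{n+iL}\}$. Since $L\sqrt J$ and $KJ$ are $o(N)$, (8) yields

$$\log G_i\le\theta H_i+biL+o(N)\qquad\text{for all }i\le J,\ \theta\in[\theta_1,\Theta]. \tag{9}$$

Let $\tau$ be the first $i\le J$ with

$$\theta_1H_i+biL\ge bN, \tag{10}$$

and let $\tau:=J$ if there is none. The left side of (10) starts at 0 and has increments $O(L)$. So (9) with $\theta=\theta_1$ gives $G_\tau\le e^{bN+o(N)}$ on every path.

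If (10) holds and $k=iL$, then $Y_{n+k}-Y_n\ge\xi k+b\sigma_1(N-k)$, which implies (6). Outside $\mathcal A(n,N)$, therefore, $\tau=J$, and the failure of (6) at $k=JL$ gives $H_J<-\delta N+b\sigma_1L$. On such paths, (9) with $\theta=\Theta$ gives $G_\tau\le e^{-N+o(N)}$. By optional stopping,

$$1\le E_{\mathbf u}[G_\tau\mid\mathcal F_n]\le e^{bN+o(N)}P_{\mathbf u}(\mathcal A(n,N)\mid\mathcal F_n)+e^{-N+o(N)}.$$

The proposition follows. ∎

The first term of (6) stands for the part of a window that lies before epoch $n$. If a policy spends at a rate above $\xi-b\sigma_1$, then at many epochs the recent past supplies that term for all $k$ at once.

**Proposition 3.** *Let $\sigma_1>0$, and suppose that $\rho(\sigma)+\sigma/\kappa>\alpha$ for all $\sigma\in[0,\sigma_1]$. Under every policy, almost surely on $\{C^w\le\alpha\}$,*

$$C\le\alpha-\sigma_1/\kappa.$$

**Proof.** By compactness, (5) holds for all $\xi>\alpha$ and $b<1/\kappa$ that are close enough to $\alpha$ and $1/\kappa$. Fix such a pair and put $\beta:=\xi-b\sigma_1$. Choose $\delta>0$ with

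$$\xi-\delta>\alpha\qquad\text{and}\qquad\nu:=\kappa(b+\delta)<1.$$

We show that $C^w>\alpha$ almost surely on $\{C>\beta\}$. Letting $(\xi,b)\to(\alpha,1/\kappa)$ along a sequence then completes the proof.

Call $n$ a *ladder epoch* if

$$Y_n-Y_m\ge\beta(n-m)\qquad\text{for all }0\le m\le n. \tag{11}$$

The running maximum of $Y_n-\beta n$ increases only at ladder epochs, and each time by at most $1+|\beta|$. On $\{C>\beta\}$ there is therefore a random $d>0$ such that, for infinitely many $m$, at least $dm$ of the first $m$ epochs are ladder epochs.

Let $N(n):=\lceil\kappa\log n\rceil$, and choose $n_0$ so that $\max(1,N_0)\le N(n)\le n$ for $n\ge n_0$. Let $n_1$ be the first ladder epoch from $n_0$ on, and let $n_{i+1}$ be the first from $n_i+N(n_i)$ on. These are stopping times, possibly infinite. The event

$$\mathcal A_i:=\{n_i<\infty\}\cap\mathcal A(n_i,N(n_i))$$

belongs to $\mathcal F_{n_{i+1}}$. By Proposition 2, on $\{n_i<\infty\}$,

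$$P_{\mathbf u}(\mathcal A_i\mid\mathcal F_{n_i})\ge e^{-(b+\delta)}n_i^{-\nu}.$$

Every ladder epoch from $n_0$ on lies in some interval $[n_i,n_i+N(n_i))$. On $\{C>\beta\}$ we thus have, for infinitely many $m$,

$$\sum_{i:\,n_i\le m}n_i^{-\nu}\ge m^{-\nu}\,\frac{dm-n_0}{N(m)}.$$

The right side tends to infinity, so $\sum_iP_{\mathbf u}(\mathcal A_i\mid\mathcal F_{n_i})=\infty$ on $\{C>\beta\}$. By Lévy's conditional Borel–Cantelli lemma (Williams 1991, Section 12.15), infinitely many $\mathcal A_i$ occur almost surely on that event.

Suppose that $\mathcal A_i$ occurs, and write $n=n_i$ and $N=N(n)$. For the $k$ in (6), apply (11) with $m=n+k-N$ to obtain

$$Y_{n+k}-Y_{n+k-N}\ge(\xi-\delta)N.$$

As $n\to\infty$, the ratio $w_{n+k}/N$ tends to 1 uniformly in $k\le N$. Hence $C^w\ge\xi-\delta>\alpha$. ∎

Propositions 1 and 3 give the main bound.

**Theorem 1.** *Suppose that the MDP is communicating and $0<\kappa<\infty$.*

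(i) *If $\Sigma$ is empty, then $P_{\mathbf u}(C^w\le\alpha)=0$ for every policy. Otherwise some pure policy is window feasible.*

(ii) *Under every window feasible policy, almost surely,*

$$C\le\alpha-\sigma^*/\kappa\qquad\text{and}\qquad R\le t(\alpha-\sigma^*/\kappa).$$

**Proof.** If $\Sigma$ is empty, apply Proposition 3 with $\sigma_1$ so large that $\alpha-\sigma_1/\kappa<0$, and recall that $C\ge0$. If $\sigma\in\Sigma$, take $(\mathbf g,\Gamma)$ attaining $\rho(\sigma)$, make $\Gamma$ the only recurrent class, and apply Proposition 1(ii).

If $\sigma^*>0$, the bound on $C$ follows from Proposition 3 on letting $\sigma_1\uparrow\sigma^*$. If $\sigma^*=0$, it follows from Proposition 1(i). Fact 2 then gives the bound on $R$. ∎

**Corollary 1.** *If $\kappa=\infty$, then for every communicating MDP, every $\alpha\ge\alpha_0$ and every $\epsilon>0$, some window feasible stationary policy has $R\ge t(\alpha)-\epsilon$ almost surely. For each $\kappa\in[0,\infty)$ this statement is false, even if all policies are allowed.*

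**Proof.** The first statement is Fact 2 combined with Proposition 1. For the second, use Example 1. There $\rho(0)>\alpha$, so $0\notin\Sigma$, and $t$ is strictly increasing on $[\alpha_0,\alpha]$. Theorem 1 therefore settles $0<\kappa<\infty$.

If $\kappa=0$, a window of length $\lceil\log n\rceil$ can be tiled backward by the given windows, up to $o(\log n)$ epochs. So (2) implies the constraint with $\kappa=1$, and the previous case applies. ∎

## 4. ATTAINING THE BOUND

To attain the bound, we follow a nearly optimal policy for the reduced budget and fall back on a risk-sensitive policy when costs run high. Combining an average-optimal policy with a worst-case fallback is an idea from beyond-worst-case synthesis (Bruyère et al. 2017, Clemente and Raskin 2015). It corresponds to $\sigma=0$ below.

**Proposition 4.** *Suppose that $\sigma\ge0$ and $\rho^+(\sigma)+\sigma/\kappa\le\alpha$. Then some window feasible policy has $R\ge t(\alpha-\sigma/\kappa)$ almost surely.*

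**Proof.** Put $\beta:=\alpha-\sigma/\kappa$, so that $\beta\ge\rho^+(\sigma)\ge\alpha_0$. Let $\mathbf g$ attain $\rho^+(\sigma)$. Divide time into consecutive *frames*, the $j$th of length $\ell_j:=\lceil2\kappa\log(j+1)\rceil$. Frames near epoch $n$ have length $(2+o(1))w_n$. For large $n$, the window ending at $n$ therefore meets at most two frames.

Under a fixed unichain stationary policy with frequency vector $z$, from any initial state, the average reward tends to $r\cdot z$ and

$$\frac1\ell\max_{k\le\ell}|Y_k-k\,c\cdot z|\to0\qquad\text{almost surely.}$$

Take policies from Fact 2 whose accuracy improves slowly enough with $j$. This yields stationary policies $\mathbf f_j$ and numbers $\epsilon_j\to0$ with the following property. From every initial state, with probability at least $1-\epsilon_j$, the first $\ell_j$ epochs under $\mathbf f_j$ satisfy both of these conditions:

(a) the total reward is at least $(t(\beta)-\epsilon_j)\ell_j$;

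(b) for each $k$, any $k$ consecutive epochs have total cost at most $\beta k+\epsilon_j\ell_j$.

The policy $\mathbf u$ begins frame $j$ with $\mathbf f_j$. As soon as the costs incurred within the frame violate (b), it switches to $\mathbf g$ for the rest of the frame.

*Reward.* Given the past, frame $j$ fails (a) with probability at most $\epsilon_j$. By the strong law for bounded martingale differences, almost surely only $o(J)$ of the first $J$ frames fail. Their total length is $o(J\ell_J)=o(\ell_1+\dots+\ell_J)$. Hence $R\ge t(\beta)$.

*Feasibility.* Fix $\sigma'>\sigma$ and $\delta>0$, and put $\theta:=1/\sigma'$. By monotonicity in $\sigma$, we have $\operatorname{spr}M_\theta(\mathbf g)\le e^{\theta\beta}$. So there is a constant $K'$ with

$$E_{\mathbf g}[e^{\theta(Y_k-(\beta+\delta)k)}\mid X_1=x]\le K'\qquad\text{for all }x\text{ and }k\ge0.$$

Let the epochs $m+1,\dots,m'$ lie in frame $j$. Let $\tau\in[m,m']$ be the stopping time such that, among these epochs, $\mathbf f_j$ is used up to $\tau$ and $\mathbf g$ afterward. The switching rule guarantees that

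$$Y_\tau-Y_m\le\beta(\tau-m)+\epsilon_j\ell_j+1.$$

Conditioning on $\mathcal F_\tau$ gives

$$E_{\mathbf u}[e^{\theta(Y_{m'}-Y_m-(\beta+\delta)(m'-m))}\mid\mathcal F_m]\le K'e^{\theta(\epsilon_j\ell_j+1)}.$$

Applying this to the at most two pieces of a window, we get

$$E_{\mathbf u}[e^{\theta(Y_n-Y_{n-w_n}-(\beta+\delta)w_n)}]\le e^{o(w_n)}.$$

By Markov's inequality, the window average exceeds $\beta+\delta+\sigma'(1/\kappa+\delta)$ with probability at most

$$e^{-(1/\kappa+\delta)w_n+o(w_n)}=n^{-1-\kappa\delta+o(1)}.$$

These probabilities are summable. Letting $\delta\downarrow0$ and $\sigma'\downarrow\sigma$ gives $C^w\le\beta+\sigma/\kappa=\alpha$ almost surely. ∎

**Theorem 2.** *Suppose that the MDP is communicating, $0<\kappa<\infty$ and $\Sigma$ is nonempty. If $\rho^+(\sigma^*)=\rho(\sigma^*)$, then*

$$\phi(\kappa)=t(\alpha-\sigma^*/\kappa),$$

*and some window feasible policy earns this reward almost surely. The condition holds in cases* (i) *and* (ii) *of Lemma 1, and in every communicating MDP with $\alpha<\rho(D)$.*

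**Proof.** Combine Theorem 1, Proposition 4 and Lemma 1. If $\alpha<\rho(D)$, then $\rho(\sigma^*)\le\alpha$ forces $\sigma^*>D$. ∎

The order of the loss for large $\kappa$ can be bounded without the condition of Theorem 2.

**Corollary 2.** *Suppose that the MDP is communicating and $\alpha>\alpha_0$. Then the window problem is feasible for large $\kappa$, and $t(\alpha)-\phi(\kappa)=O(1/\kappa)$. If $\alpha<\rho(0)$ and the left derivative of $t$ at $\alpha$ is positive, the loss has exact order $1/\kappa$.*

**Proof.** Choose $\sigma\ge D$ with $\rho(\sigma)<\alpha$. For large $\kappa$, Lemma 1 and Proposition 4 give $\phi(\kappa)\ge t(\alpha-\sigma/\kappa)$.

If $\alpha<\rho(0)$, then $\sigma^*$ is at least the positive number $\min\{\sigma:\rho(\sigma)\le\alpha\}$, which does not depend on $\kappa$. Theorem 1 and the concavity of $t$ give the matching lower bound on the loss. ∎

Unlike $t$, the value of the window problem can jump as the budget varies. It can also depend on actions that no optimal solution of the LP uses.

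**Example 2.** Add to Example 1 a state 2 and an action 2. From every state, action 2 leads to state 2, while actions 0 and 1 lead to states 0 and 1 with equal probability. The reward is 1 for action 1 and is 0 otherwise. The cost is half the reward plus $0$, $1/2$ or $3/8$ in states 0, 1 and 2, respectively.

On $[1/4,3/4]$ the function $t$ is unchanged, and no optimal solution of the LP uses action 2. However, always choosing action 2 shows that $\rho^+(0)\le3/8$. So at $\alpha=3/8$ we now have $\phi(\kappa)=1/4$ for every $\kappa$.

Every recurrent class of a pure policy, other than $\{2\}$, contains the loop at state 1 or the cycle $1\to2\to1$. Such a class has $\rho_{\mathbf g,\Gamma}(0)\ge7/16$. Hence $\rho=3/8$ on some interval $[0,\sigma_1]$ with $\sigma_1>0$. Fix $\kappa>\kappa_0$. For $\alpha$ slightly below $3/8$ the problem is still feasible, but Theorem 1 bounds its value by $1/4-2\sigma_1/\kappa$.

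The condition in Theorem 2 cannot simply be dropped.

**Example 3.** Let $S=\{1,2\}$. In state 1, $r=c=0$, and the controller may either stay or move to state 2. In state 2, $r=c=1$, and the process stays with probability $1/2$ under every action. Take $\alpha=1/2$ and $\kappa=2$. Then $\rho\equiv0$, so $\sigma^*=0$ and the bound of Theorem 1 is $t(1/2)=1/2$.

A visit to state 2 at epoch $n$ continues for $\lceil1.2\log n\rceil$ further epochs with probability at least $\frac12n^{-1.2\log2}$, and $1.2\log2<1$. Repeat the Borel–Cantelli argument of Proposition 3, with visits to state 2 in place of ladder epochs. It shows that $C^w\ge0.6$ almost surely on $\{R>0\}$. Thus $\phi(2)=0$.

## 5. STATIONARY POLICIES

In this section $\alpha>\alpha_0$. Constants may depend on the MDP and on $\alpha$, but not on $\kappa$ or on the policy.

Ross and Varadarajan obtain their policies by adding the bounds $z(x,a)\ge\eta$ to the LP. We first show that this construction meets the window constraint if $\eta$ is tuned to $\kappa$ and the budget is lowered slightly. The estimate of the Perron root is of the kind used by Lezaud (1998).

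**Proposition 5.** *Let $\eta:=\kappa^{-1/3}$ and $K_0:=2+2|S|/p$. For large $\kappa$, the program*

$$\max\{r\cdot z:\ z\in\mathcal Z,\ c\cdot z\le\alpha-K_0\eta,\ z(x,a)\ge\eta\text{ for all }x,a\}$$

*is feasible. If $z$ is an optimal solution, the policy $f_{xa}=z(x,a)/z(x)$ is window feasible and has $R\ge t(\alpha)-O(\kappa^{-1/3})$ almost surely.*

**Proof.** Mix a minimizer of the cost with the frequency vector of the uniformly randomizing policy. This gives a point $\bar z\in\mathcal Z$ and a number $\zeta>0$ with $\bar z(x,a)\ge\zeta$ for all $x,a$ and $c\cdot\bar z\le\alpha-\zeta$. Now mix $\bar z$, with weight $K_0\eta/\zeta$, into an optimal solution for $t(\alpha)$. The result is feasible for the program and has reward at least $t(\alpha)-K_0\eta/\zeta$.

The matrix $P(\mathbf f)$ is irreducible, and its frequency vector is $z$. So only window feasibility remains to be shown.

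Let $0<\theta\le1$, and let $\psi>0$ be the right Perron vector of $M_\theta(\mathbf f)$, scaled so that $\sum_xz(x)\psi(x)^2=1$. Put $\psi_0:=\min\psi\le1$ and $\Delta:=\max\psi-\psi_0$. Let $\langle\cdot\rangle$ denote the average over $(x,a,y)$ with weights $z(x,a)P_{xay}$, and let $\tilde c:=c-c\cdot z$. Then

$$e^{\Lambda_{\mathbf f,S}(\theta)-\theta c\cdot z}=\langle e^{\theta\tilde c}\psi(x)\psi(y)\rangle\le\langle(1+\theta\tilde c+\theta^2)\psi(x)\psi(y)\rangle. \tag{12}$$

A minimizer of $\psi$ is joined to a maximizer by fewer than $|S|$ distinct transitions, each of weight at least $p\eta$. By the Cauchy–Schwarz inequality,

$$\langle\psi(x)\psi(y)\rangle=1-\tfrac12\langle(\psi(x)-\psi(y))^2\rangle\le1-\frac{p\eta\Delta^2}{2|S|}.$$

Since $\langle\tilde c\rangle=0$ and $|\tilde c|\le1$, we also have

$$\langle\tilde c\,\psi(x)\psi(y)\rangle=\langle\tilde c\,(\psi(x)\psi(y)-\psi_0^2)\rangle\le\Delta\langle\psi(x)+\psi_0\rangle\le2\Delta.$$

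So the right side of (12) is at most

$$1+\theta^2+2\theta\Delta-\frac{p\eta\Delta^2}{2|S|}\le1+(K_0-1)\frac{\theta^2}\eta.$$

Taking $\sigma=1/\theta=\kappa^{2/3}$, we obtain $\rho_{\mathbf f,S}(\sigma)+\sigma/\kappa\le c\cdot z+K_0\eta\le\alpha$. Proposition 1(ii) completes the proof. ∎

For the converse we need the other half of the Erdős–Rényi law for Markov chains, which is a special case of Theorem 1.

**Lemma 3.** *Let $\mathbf f$ be a window feasible stationary policy, and let $\Gamma$ be a recurrent class that is entered with positive probability. Then $\rho_{\mathbf f,\Gamma}(\sigma)+\sigma/\kappa\le\alpha$ for some $\sigma\ge0$.*

**Proof.** After entry into $\Gamma$, the pairs $(X_m,A_m)$ form an irreducible Markov chain. Regard it as an MDP with one action. By (4), its function $\rho$ is $\rho_{\mathbf f,\Gamma}$. Deleting the epochs before entry does not change $C^w$, so Theorem 1(i) applies. ∎

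**Proposition 6.** *Suppose that no stationary policy satisfies* (1) *with $R=t(\alpha)$ almost surely. Then there is a $K_1>0$ such that, for all $\kappa\ge1$, every window feasible stationary policy has*

$$R\le t(\alpha)-K_1\kappa^{-1/3}\qquad\text{almost surely.}$$

**Proof.** We show that a nearly optimal stationary policy must alternate rarely between an expensive region and a cheap one. A fluctuation of small relative entropy then shifts enough time to the expensive region to violate the constraint.

*The two regions.* By Fact 1, the hypothesis implies that no recurrent class of any stationary policy has a frequency vector with

$$c\cdot z\le\alpha\quad\text{and}\quad r\cdot z=t(\alpha). \tag{13}$$

By LP duality there is a $\lambda\ge0$ such that

$$d(z):=t(\alpha)-r\cdot z+\lambda(c\cdot z-\alpha)\ge0\qquad\text{for all }z\in\mathcal Z.$$

Call a vertex $e$ of $\mathcal Z$ *tight* if $d(e)=0$. Choose $d_0>0$ such that $d(e)\ge d_0$ at all other vertices.

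An optimal solution of the LP has $d=0$, so it is a mixture of tight vertices. One of them has cost at most $\alpha$. If $\lambda=0$, that vertex would satisfy (13). Hence $\lambda>0$. It follows that optimal solutions have cost exactly $\alpha$, and so $\alpha\in[0,1]$.

A tight vertex of cost $\alpha$ would also satisfy (13). So there is a $\gamma\in(0,1]$ such that each tight vertex is either *high*, with cost at least $\alpha+\gamma$, or *low*, with cost at most $\alpha-\gamma$.

A high vertex and a low vertex have no state in common. Otherwise, let $z$ be their mixture of cost $\alpha$. Under the policy $z(x,a)/z(x)$, the union of their two classes would be a single recurrent class with frequency vector $z$, and $z$ would satisfy (13).

*Decomposition of a feasible policy.* Let $\mathbf f$ and $\Gamma$ be as in Lemma 3. Let $z$ be the frequency vector of $\Gamma$, and put $\epsilon:=t(\alpha)-r\cdot z$. We have $c\cdot z\le\alpha$ by Proposition 1(i), so $\epsilon>0$. It suffices to prove that $\epsilon\ge\text{const}\cdot\kappa^{-1/3}$ whenever $\epsilon$ is below a suitable constant $\epsilon_0>0$.

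Write $z$ as a mixture of vertices, and collect the high, low and remaining terms:

$$z=z^++z^-+v.$$

Let $q$ and $|v|$ be the total masses of $z^+$ and $v$. The identity $\epsilon=d(z)+\lambda(\alpha-c\cdot z)$ gives

$$|v|\le\epsilon/d_0,\qquad\alpha-c\cdot z\le\epsilon/\lambda. \tag{14}$$

Therefore

$$-\epsilon/\lambda\le c\cdot z-\alpha\le q-\gamma(1-q-|v|)+|v|\le2q+2|v|-\gamma.$$

If $\epsilon_0$ is small enough, it follows that $q\ge\gamma/3$.

*A fluctuation.* Put

$$s:=\frac{6\epsilon}{\lambda\gamma^2},\qquad z':=\frac{z+sz^+}{1+sq}.$$

Then $z'\in\mathcal Z$, and $z'$ has the same support as $z$. Moreover,

$$(1+sq)(c\cdot z'-\alpha)\ge-\epsilon/\lambda+s\gamma q>0. \tag{15}$$

For $x\in\Gamma$ let $f'_{xa}:=z'(x,a)/z'(x)$. With sums restricted to the support of $z$, define

$$I:=\sum_{x,a}z'(x,a)\log(f'_{xa}/f_{xa}).$$

At a state with $z^+(x)=0$, the policies $\mathbf f'$ and $\mathbf f$ agree. At a state with $z^+(x)>0$ we have $z^-(x)=0$, and hence

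$$f'_{xa}-f_{xa}=\frac{s\,(f_{xa}v(x)-v(x,a))}{z(x)+sz^+(x)}.$$

Since $v(x,a)\le f_{xa}z(x)$,

$$\sum_a\frac{(f_{xa}v(x)-v(x,a))^2}{f_{xa}}\le\sum_a\frac{v(x,a)^2}{f_{xa}}\le z(x)v(x).$$

Using $\log u\le u-1$, the bound $z'(x)\le z(x)+sz^+(x)$, and (14), we conclude that

$$I\le\sum_xz'(x)\sum_a\frac{(f'_{xa}-f_{xa})^2}{f_{xa}}\le s^2|v|\le\frac{36\,\epsilon^3}{\lambda^2\gamma^4d_0}. \tag{16}$$

*Conclusion.* Let $\psi$ be the right Perron vector of the $\Gamma$ block of $M_\theta(\mathbf f)$. By Jensen's inequality, for $x\in\Gamma$,

$$\Lambda_{\mathbf f,\Gamma}(\theta)+\log\psi(x)\ge\sum_af'_{xa}\Big[\theta c(x,a)-\log\frac{f'_{xa}}{f_{xa}}+\sum_{y\in\Gamma}P_{xay}\log\psi(y)\Big].$$

Average over $x$ with weights $z'(x)$. The terms in $\psi$ cancel because $z'\in\mathcal Z$. What remains is the variational inequality of Donsker and Varadhan (1975),

$$\Lambda_{\mathbf f,\Gamma}(\theta)\ge\theta\,c\cdot z'-I.$$

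If $I\le1/\kappa$, this and (15) give $\rho_{\mathbf f,\Gamma}(\sigma)+\sigma/\kappa\ge c\cdot z'>\alpha$ for all $\sigma\ge0$, contrary to Lemma 3. So $I>1/\kappa$, and (16) gives the required lower bound on $\epsilon$. ∎

Propositions 5 and 6, together with Corollary 2, give the last theorem.

**Theorem 3.** *Suppose that the MDP is communicating, that $\alpha>\alpha_0$, and that the problem with constraint* (1) *has no optimal stationary policy. Then there are positive constants $K_1,K_2,K_3$ such that, for all large $\kappa$,*

$$K_1\kappa^{-1/3}\le t(\alpha)-\phi^{\rm st}(\kappa)\le K_2\kappa^{-1/3},\qquad 0\le t(\alpha)-\phi(\kappa)\le K_3\kappa^{-1}.$$

**Remark.** After rescaling, Theorem 3 applies to the two-state Example 2 of Ross and Varadarajan. That MDP is deterministic, so $\rho^+=\rho\equiv\alpha_0$, and general policies lose nothing for any $\kappa>0$. The loss of a stationary policy there is caused entirely by its own randomization.

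## 6. DISCUSSION AND CONCLUSION

At logarithmic windows, the conclusions of Ross and Varadarajan fare differently from one another. Feasibility is still decided by stationary policies, and in fact by pure ones. The LP still bounds the reward, but with the budget reduced by $\sigma^*/\kappa$. The near optimality of stationary policies fails, even in the irreducible MDP of Example 1. Under the hypotheses of Theorem 3, their LP with lower bounds $\eta=\kappa^{-1/3}$ and a slightly reduced budget achieves the best order of loss open to any stationary policy.

Two questions remain. First, when $\rho^+(\sigma^*)>\rho(\sigma^*)$ we have not determined $\phi(\kappa)$. Theorem 1 bounds it from above, and Proposition 4 bounds it from below when its hypothesis holds. Example 3 shows that an exact answer must take into account the states from which a burst of cost begins.

Second, we have treated only one constraint. With several, Proposition 3 applies to each cost separately and gives necessary reductions of all the budgets. The fallback policy for one cost may violate another constraint, however, so the proof of Proposition 4 does not carry over.
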